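# Model Collapse in Stochastic Forward–Backward Deconvolution: Sharp Laws for Finite Noisy Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Forward–Backward Deconvolution (SFBD) trains a diffusion model by repeatedly denoising $N$ fixed noisy samples and retraining on the result. Retraining a model on its own output causes model collapse. We ask whether the noisy samples prevent this, and answer the question under exact training and sampling, for bounded data in any fixed dimension $d$. At first they give no protection: the number of distinct samples decays like $2N/K$ after $K$ iterations, as it would with no data at all. From every initialization, only polylogarithmically many are left after $N$ iterations. The noisy samples then protect the survivors for an exponentially long time. For a well-pretrained model and $e^{N^\varepsilon}\le K\le e^{cN}$, we prove that $\Theta((\log T/\log\log T)^d)$ samples survive and that the Wasserstein error is $\Theta(\log\log T/\log T)$, where $T=N/\log K$. This is the minimax deconvolution rate for $T$ observations. Complete collapse takes $e^{\Theta(N)}$ iterations.

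## 1 Introduction

Lu, Wu and Yu (2025) introduced SFBD to train diffusion models on data that may only be released with added Gaussian noise. A model is pretrained on a small clean dataset. Each iteration denoises every noisy sample once with the backward SDE, and retrains the model on the denoised samples. They proved convergence to the data distribution when training is exact and the noisy dataset is replaced by its population distribution.

On a finite dataset, SFBD is a loop in which each model learns from finitely many outputs of its predecessor. Such loops lose diversity (Shumailov et al., 2024). The usual remedy is to add real data to every training set. SFBD has a different safeguard: real data never enter the training set, but each synthetic sample is generated conditionally on one real noisy observation. *How much diversity does this safeguard preserve, and for how long?*

In this paper, we keep the assumption of exact training and restore the finite dataset. Let $S_K$ be the number of distinct denoised samples after $K$ iterations, and put
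$$\rho(T)=\frac{\log(T+16)}{\log\log(T+16)}.$$
Suppose the data have a density bounded below on a cube, and pretraining uses $M$ clean samples, with $N^a\le M\le N$. For fixed $a,\varepsilon\in(0,1)$, our results give the following picture.

| Iterations | Distinct samples $S_K$ |
|---|---|
| $N/M\ll K\le N/(\log N)^C$ | $(2+o(1))\,N/K$ |
| $N\le K\le e^{N^\varepsilon}$ | between $c\rho(N)^d$ and $(\log N)^C$ |
| $K\ge e^{N^\varepsilon}$ | $\Theta\big(\rho(N/\log K)^d\big)$ |
| $K\ge e^{CN}$ | $1$ |

The first row is the law of plain resampling, which collapses completely in $O(N)$ iterations. In the third row, the Wasserstein error is $\Theta(1/\rho(N/\log K))$. The logarithmic barrier of deconvolution therefore also determines how many distinct samples the noisy data can keep alive.

## 2 Related Work

The convergence analysis of SFBD was extended to damped updates by Lu, Lo and Yu (2026). Modi et al. (2026) analyse a related self-consistent scheme for general corruptions. These guarantees concern iterations on population distributions, in some cases with a prescribed bound on the training error.

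The finite-sample iteration is the stochastic EM algorithm of Celeux and Diebolt (1985), applied to mixture weights. That it has absorbing states is classical. Its asymptotic theory treats a fixed number of parameters and ergodic versions of the chain (Diebolt and Celeux, 1993; Nielsen, 2000). Here the number of components grows with $N$, and absorption is the object of study.

For recursive training without conditioning, Seddik et al. (2024) bound the time to total collapse. Suresh et al. (2024) bound the expected number of surviving symbols using the branching recursion that appears in Theorem 2. Bertrand et al. (2024) show that mixing in real data can stabilize retraining.

The nonparametric maximum likelihood estimator of a Gaussian mixture is known to be sparse. See Polyanskiy and Wu (2020) for $d=1$, Han, Shen and Wu (2026) for higher dimensions, and Jiang (2026) for a randomly reweighted version. Those results concern exact maximizers. The iterates here are not maximizers, and their atoms cannot move.

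In ecology, combinations of log-abundances that cancel the effect of selection go back to Volterra (1928), and we use this idea in Lemma 6. Bansaye et al. (2026) prove exponentially long metastability in a stochastic competition model. We know of no earlier result giving the number of survivors, or the error, as a function of both $N$ and $K$ in the present setting.

## 3 Preliminaries

### 3.1 SFBD on a Finite Dataset

Let $Q=[-1,1]^d$, and let $\mu=p_{\rm data}$ be a distribution on $Q$. Let $h$ be the density of $\mathcal N(0,\sigma^2I)$. The noisy samples $y_1,\dots,y_N$ are i.i.d. from $\mu*h$. For a distribution $w$ on $Q$, define
$$q_w=w*h,\qquad R_i^w(x)=\frac{h(y_i-x)}{q_w(y_i)},\qquad G_w=\frac1N\sum_i R_i^w,\qquad \ell(w)=\frac1N\sum_i\log q_w(y_i).$$

The minimizer of the denoising loss for $w$ gives the exact score of $w$ at every noise level. The backward SDE started at $y_i$ then returns a draw from the posterior $R_i^w\,w$ (Anderson, 1982). With exact training, Algorithm 1 of Lu, Wu and Yu (2025) is therefore the Markov chain
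$$X_i\sim R_i^{w_k}\,w_k\ \text{ independently},\qquad w_{k+1}=\frac1N\sum_{i=1}^N\delta_{X_i}.\tag{1}$$
Here $w_0$ is the distribution of the pretrained model, which we assume is supported on $Q$. The supports are nested, and we write $S_k=|\operatorname{supp}w_k|$. The conditional mean of $w_{k+1}$ is the EM update $G_{w_k}w_k$. Setting $R_i^w\equiv1$ gives plain resampling, the neutral Wright–Fisher model.

### 3.2 Conventions

We fix $d,\sigma,\mu$ and let $N\to\infty$. Positive constants $c,C$ may change from line to line. They depend only on $d,\sigma,\mu$ and the fixed exponents in a statement. "With high probability" (w.h.p.) means with probability tending to one. The 1-Wasserstein distance is $W_1$. Proofs are given in the appendices.

## 4 Theoretical Limit of Diversity

In this section, we show that noisy samples cannot keep many distinct samples alive. The first theorem needs no regularity of the data and no accuracy of the pretraining.

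**Theorem 1.** *For every $\mu$ and $w_0$, w.h.p.,*
$$S_K\le(\log N)^C\Big(1+\frac NK\Big)\qquad\text{for all }K\ge1.$$

The second theorem identifies the exact decay for pretraining on clean data. Let $u_0=\infty$ and $u_{k+1}=1-e^{-u_k}$, so that $u_k\sim2/k$.

**Theorem 2.** *Suppose $\mu$ has a density bounded below on $Q$ by a positive constant. Let $w_0$ be the empirical distribution of $M$ independent clean samples from $\mu$, where $N^a\le M\le N$ and $a>0$. There is $C$ such that, for every sequence $1\le K\le N/(\log N)^C$,*
$$\frac{S_K}{M\,(1-e^{-u_KN/M})}\to1\quad\text{in probability.}$$

The denominator does not involve $\sigma$. To first order, SFBD forgets its samples exactly as fast as plain resampling does.

**Why the noisy samples do not help.** One iteration multiplies the expected weight of an atom $x$ by $G_w(x)$. The functions $\log G_w$ lie very close to a space of polylogarithmic dimension. Any larger collection of atoms contains pairs that receive almost the same cumulative multiplier, and resampling removes one member of such a pair. The difficulty is that the multiplier reacts to the resampling and accumulates over up to $N$ iterations. Lemmas 4 and 5 control this feedback.

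## 5 Long-Run Behaviour of SFBD

In this section, we show that the last survivors are protected. The starting point is an exact formula for the transition probabilities $P$ of (1).

**Proposition 1.** *Let $w$ have finite support, and let $w'$ be the empirical distribution of $N$ points in that support. Then*
$$P(w,w')=P(w',w')\,\exp\Big(N\big[\ell(w')-\ell(w)-D_{\rm KL}(w'\|w)\big]\Big).$$

A large drop of the likelihood in one step is thus exponentially unlikely. Small drops could still accumulate, particularly since lost atoms never return. The next proposition bounds their total.

**Proposition 2.** *For every $\mu$ and $w_0$, w.h.p., for all $0\le k<K$,*
$$\ell(w_K)\ge\ell(w_k)-N^{-1/25}-C\sqrt{\frac{\log K}{N}}.$$

We have not optimized the exponent $1/25$. Any positive exponent suffices for the main theorem.

**Theorem 3.** *Suppose $\mu$ has a density and $W_1(w_0,\mu)\le N^{-a}$ w.h.p., for some $a>0$. Fix $\varepsilon\in(0,1)$ and put $T_K=N/\log K$. W.h.p., the following hold simultaneously.*

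*(a) For all $K\ge3$,*
$$W_1(w_K,\mu)\le\frac{C}{\rho(T_K)},\qquad S_K\ge c\,\rho(T_K)^d.$$

*(b) For all $K\ge e^{N^\varepsilon}$,*
$$W_1(w_K,\mu)\ge\frac{c}{\rho(T_K)},\qquad S_K\le C\rho(T_K)^d.$$

*(c) The first $K$ with $S_K=1$ lies between $e^{cN}$ and $e^{CN}$.*

The hypothesis on $w_0$ holds for pretraining on polynomially many clean samples.

**The effective sample size.** The minimax $W_1$ risk of Gaussian deconvolution on an interval, from $T$ observations, has order $1/\rho(T)$ (Wu and Yang, 2020, Theorem 5 and Proposition 8). In the range of (b), SFBD therefore has the minimax error of a dataset of size $N/\log K$. The lower bound holds for every data density, however smooth.

**Loss of diversity precedes loss of accuracy.** After $N$ iterations almost all distinct samples have disappeared. Even so, the error remains $O(1/\rho(N))$ for $\exp(N^{1-\varepsilon})$ iterations. In the range of (b), the error has order $S_K^{-1/d}$. Up to a constant, no distribution with the same number of atoms does better.

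**Scope of the results.** The dimension is fixed, so the bounds are not numerical predictions for images. We also do not cover the inductive bias of a network, deterministic samplers, or the reuse of clean samples in every iteration, all of which occur in the experiments of Lu, Wu and Yu (2025). Theorem 3 assumes accurate pretraining. For $N/(\log N)^C\le K\le e^{N^{o(1)}}$, our bounds determine $S_K$ only up to a polylogarithmic factor.

## 6 Conclusion

Conditioning on fixed noisy samples does not prevent model collapse, and at first it does not slow it down. It takes effect once polylogarithmically many samples remain, and it then extends the time to total collapse from linear to exponential in $N$. It remains open whether $S_K=O(\rho(N)^d)$ already holds after polynomially many iterations.

## Appendix A. Basic Estimates for Gaussian Mixtures

By the law of large numbers, $\frac1N\sum_ie^{|y_i|^2/4\sigma^2}\le C$ w.h.p. We work on this event, take $N$ large, and condition on the noisy samples when studying the chain. The event implies $\frac1N\sum_ie^{s|y_i|}\le Ce^{\sigma^2s^2}$ for all $s\ge0$.

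Put $\kappa_i=\exp((2\sqrt d|y_i|+d/2)/\sigma^2)$. On $Q$, both $R_i^w$ and $q_w(y_i)/q_{w'}(y_i)$ lie in $[\kappa_i^{-1},\kappa_i]$. With $\|\cdot\|_\infty$ taken over $Q$, it follows that
$$\frac1N\sum_i\kappa_i^4\le C,\qquad c\le G_w\le C,\qquad\|G_w-G_{w'}\|_\infty\le C\|w-w'\|_1.\tag{2}$$
The inequality $\log z\le z-1$ gives
$$\ell(w')-\ell(w)\le\int G_w\,d(w'-w)=\int G_w\,dw'-1.\tag{3}$$

The *count* of an atom $x$ of $w$ is $n=Nw(\{x\})$. It is an integer from time 1 on, and $x$ is *alive* while $n>0$. The next count $n'$ is a sum of independent Bernoulli variables with parameters $p_i=R_i^w(x)n/N$. Its mean is $\bar n=G_w(x)n$, and $p_i\le C\kappa_i\bar n/N$.

If $n\le N/2$, then $p_i/(1-p_i)\le2\kappa_in/N$, so
$$\mathbb P(n'=0)\ge e^{-Cn}.\tag{4}$$
Whenever $S_k\ge2$, some atom has $n\le N/2$. Hence
$$\mathbb E\,\#\{k\ge1:S_k\ge2\}\le Ne^{CN}.\tag{5}$$

Let $V_r$ be the polynomials of total degree at most $r$, so $\dim V_r\le(r+1)^d$. Products of Chebyshev polynomials form a basis $(\phi_\beta)$, which contains the constant 1 and satisfies $\|\phi_\beta\|_\infty\le1$. The coefficients of $f\in V_r$ in this basis have modulus at most $2^d\|f\|_\infty$. Markov's inequality $\|\nabla f\|_\infty\le Cr^2\|f\|_\infty$ implies
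$$\|f\|_\infty\le Cr^d\|f\|_{L^2(Q)}.\tag{6}$$

**Lemma 1.** *The following hold in the uniform norm, uniformly in $w$.*

*(i) $G_w$, and $g*h$ for $|g|\le1$, are $C$-Lipschitz on $Q$ and lie within $(C/r)^{r/2}$ of $V_r$.*

*(ii) For $T\ge2$, $\log G_w$ lies within $T^{-2}$ of $V_r$ with $r=\lceil C\log^2T\rceil$.*

*(iii) Fix $\gamma\in(0,1)$. If $T$ is large and $\|G_w-1\|_\infty\le T^{-\gamma}$, then (ii) holds with $r=\lceil C\rho(T)\rceil$.*

*Proof.* Each function $f$ in (i) is entire, with $|f(z)|\le Ce^{C|z|^2}$. For $G_w$ this follows from $|R_i^w(z)|\le\kappa_i\exp((|y_i||z|+|z|^2/2)/\sigma^2)$. Cauchy's estimates give the Lipschitz bound. Applied to $\zeta\mapsto f(\zeta x)$ on $|\zeta|=2\sqrt r$, they also bound the error of the Taylor polynomial.

For (ii), approximate $G_w$ within $cT^{-2}$ using degree $C\log T$. Compose with a Taylor polynomial of $\log$ of degree $C\log T$, valid on a fixed compact subinterval of $(0,\infty)$.

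For (iii), degree $C\rho(T)$ approximates $G_w$ within $T^{-3}$, and $\lceil3/\gamma\rceil$ terms of the series of $\log$ at 1 suffice. ∎

The next two lemmas follow standard arguments of Wong and Shen (1995) and Wu and Yang (2020). Write $H^2(w,w')=\int(\sqrt{q_w}-\sqrt{q_{w'}})^2$.

**Lemma 2.** *W.h.p., $\|G_\mu-1\|_\infty\le N^{-1/3}$, and every $w$ satisfies*
$$\ell(w)-\ell(\mu)\le-\tfrac12H^2(w,\mu)+(\log N)^C/N.$$

*Proof.* Take $r=\lceil\log N\rceil$, so that the error in Lemma 1(i) is at most $N^{-3}$. Over the draw of the noisy samples, $G_\mu(x)$ has mean 1 and variance at most $C/N$. Thus $\mathbb E\|G_\mu-1\|^2_{L^2(Q)}\le C/N$, and (6) gives the first claim.

Classify distributions by rounding each $\int\phi_\beta\,dw$ to a multiple of $N^{-3}$. There are at most $\exp((\log N)^C)$ classes. Choose a deterministic representative $w^\circ$ in each. For $w$ in its class, Lemma 1(i) and (3) give
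$$\ell(w)-\ell(w^\circ)\le N^{-2},\qquad H^2(w,w^\circ)\le\sup_{|g|\le1}\int g*h\,d(w-w^\circ)\le N^{-2}.$$
Moreover, $\mathbb E\exp(\frac N2[\ell(w^\circ)-\ell(\mu)])\le\exp(-\frac N2H^2(w^\circ,\mu))$. Markov's inequality, a union bound, and the triangle inequality for $H$ finish the proof. ∎

**Lemma 3.** *On the event of Lemma 2, suppose $\ell(w)\ge\ell(\mu)-\eta$ with $N^{-1/3}\le\eta\le1$. Then*
$$\|G_w-1\|_\infty\le C\sqrt\eta,\qquad W_1(w,\mu)\le C/\rho(1/\eta).$$

*Proof.* Let $\xi_i=q_w(y_i)/q_\mu(y_i)-1$. We have $\log(1+\xi_i)\le\xi_i-\xi_i^2/(2\kappa_i^2)$ and $\frac1N\sum_i\xi_i=\int(G_\mu-1)\,dw\le\eta$. Hence $\frac1N\sum_i\xi_i^2/\kappa_i^2\le4\eta$. By Cauchy–Schwarz,
$$|G_w-G_\mu|\le\frac1N\sum_i\kappa_i|\xi_i|\le C\sqrt\eta,$$
which proves the first claim.

Let $f$ be 1-Lipschitz with $f(0)=0$. Jackson's theorem gives $p\in V_r$ with $\|f-p\|_\infty\le C/r$. Its Chebyshev expansion shows that $|p(z)|\le C^r(1+|z|)^r$ on $\mathbb C^d$. For a standard Gaussian $Z$, the polynomial $\tilde p(y)=\mathbb E\,p(y+i\sigma Z)$ satisfies $\tilde p*h=p$ and $\int\tilde p^2(q_w+q_\mu)\le(Cr)^r$. Lemma 2 gives $H^2(w,\mu)\le4\eta$, so Cauchy–Schwarz yields
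$$\Big|\int f\,d(w-\mu)\Big|\le\frac Cr+\Big|\int\tilde p\,(q_w-q_\mu)\Big|\le\frac Cr+(Cr)^{r/2}\sqrt\eta.$$
Take $r=\lceil c\rho(1/\eta)\rceil$. ∎

## Appendix B. Proofs Related to the Loss of Diversity

Define the cumulative log-multiplier
$$F_k=\sum_{t<k}\log G_{w_t}.$$
The function $F_{k+1}$ is known at time $k$. Therefore $e^{-F_k}w_k$ is a measure-valued martingale, and $\tilde n(k)=e^{-F_k(x)}n(k)$ is a martingale for each atom $x$.

For finite $A\subset Q$, put $\|f\|_A=\max\{\max_A|f|,\,N^{-2}\|f\|_\infty\}$. The first lemma finds pairs that polynomials cannot separate, measured in the norm of the paired set itself. Its determinant argument is modelled on the outlier removal of Dunagan and Vempala (2004).

**Lemma 4.** *Let $r\ge1$, $m=\dim V_r$ and $\epsilon\in(0,1)$. There is $s_0\le(Crm^3/\epsilon)^d\,m\log N$ with the following property. Every set of $s_0$ points of $Q$ has a nonempty subset $A'$, partitioned into pairs $\{x,x'\}$, such that*
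$$|f(x)-f(x')|\le\epsilon\|f\|_{A'}\qquad\text{for every pair and every }f\in V_r.$$

*Proof.* For finite $A$, let $\Lambda_A$ consist of the evaluations at points of $A$, together with $N^{-2}$ times the evaluations at points of $Q$. Let $\Delta(A)$ be the maximum of $|\det(\lambda_b(\phi_\beta))|$ over $\lambda_1,\dots,\lambda_m\in\Lambda_A$. Then
$$0<\Delta(\emptyset)\le\Delta(A)\le N^{2m}\Delta(\emptyset).$$
Let $f_1,\dots,f_m$ be the basis dual to a maximizing tuple. Cramer's rule gives $|f_b|\le1$ on $A$. Every $f\in V_r$ equals $\sum_b\lambda_b(f)f_b$, with $|\lambda_b(f)|\le\|f\|_A$.

Put $\epsilon'=\epsilon/(2m^2)$. Classify the points of $A$ by the signs of all the polynomials $f_b-j\epsilon'$, for integers $|j|\le\lceil1/\epsilon'\rceil$. Any $s$ polynomials of degree at most $r$ on $\mathbb R^d$ realize at most $(Csr)^d$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993). So there are at most $D=(Crm^3/\epsilon)^d$ classes.

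Pair the points within each class and discard the at most $D$ leftovers. Call the remaining set $A'$. Each pair satisfies
$$|f(x)-f(x')|\le m\epsilon'\|f\|_A.$$
If $\Delta(A')\ge\Delta(A)/2$, Cramer's rule for a maximizing tuple of $A'$ gives $\|f\|_A\le2m\|f\|_{A'}$, and we are done. Otherwise repeat with $A'$ in place of $A$. There are at most $2m\log_2N$ repetitions, so $s_0=\lceil D(2m\log_2N+2)\rceil$ suffices. ∎

**Lemma 5.** *Start the chain at a state with integer counts, and fix two atoms $x_1,x_2$. Call $k\le N$ admissible if both are alive at time $k$ and $|F_t(x_1)-F_t(x_2)|\le1/10$ for all $t\le k$. There is $C_1\ge1$ such that, with probability at least $1-3N^{-3}$, every admissible $k$ satisfies*
$$\max_{j=1,2}|F_k(x_j)|\le C_1\log N,\qquad\sum_{t<k}\frac1{n_1(t)+n_2(t)}\le C_1\log N.$$

*Proof.* Define
$$\Psi_k=\frac{\tilde n_1(k)\,\tilde n_2(k)}{(\tilde n_1(k)+\tilde n_2(k))^{5/2}}$$
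at admissible times, and $\Psi_k=0$ otherwise. Note that $\Psi_0\le1$.

Condition on the past at an admissible time $k<N$ with $|F_{k+1}(x_1)-F_{k+1}(x_2)|\le1/10$. Choose $\alpha_j\propto e^{-F_{k+1}(x_j)}$ with $\max_j\alpha_j=1$, so that $\alpha_1+\alpha_2\ge1.9$. Let $p_{ij}$ be the probability that draw $i$ selects $x_j$. Put $z=\alpha_1\bar n_1+\alpha_2\bar n_2$, which is comparable to $n_1+n_2$.

Expanding $n_1'n_2'$ into indicators gives
$$\frac{\mathbb E\Psi_{k+1}}{\Psi_k}=\sum_{i\ne l}\frac{p_{i1}p_{l2}}{\bar n_1\bar n_2}\,z^{5/2}\,\mathbb E(Z_{il}+\alpha_1+\alpha_2)^{-5/2}.\tag{7}$$
Here $Z_{il}$ is the contribution of the other $N-2$ draws to $\alpha_1n_1'+\alpha_2n_2'$. It is a sum of independent $[0,1]$-valued variables. Its mean $\lambda$ satisfies
$$z\big(1-C(\kappa_i+\kappa_l)/N\big)\le\lambda\le z,$$
and $\max_i\kappa_i\le CN^{1/4}$ by (2).

For $s\ge0$, convexity gives $\mathbb Ee^{-sZ_{il}}\le\mathbb Ee^{-s\Pi}$, where $\Pi$ is Poisson with mean $\lambda$. The function $u^{-5/2}$ is a positive mixture of the functions $e^{-su}$. So the last expectation in (7) is at most
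$$\mathbb E(\Pi+1.9)^{-5/2}=\lambda^{-5/2}\Big(1-\frac{19}{4\lambda}+\frac{35}{8\lambda}+O(\lambda^{-3/2})\Big).$$
This is Taylor's formula on $\{\Pi\ge\lambda/2\}$, whose complement has exponentially small probability. The coefficient of $1/\lambda$ is $-3/8$.

Since $\sum_i\kappa_ip_{ij}/\bar n_j\le C$, the ratio (7) is at most $(1-c/z)(1+C/N)$ when $z$ is at least a constant $z_0$. When $z<z_0$, it is at most $z_0^{5/2}$. Therefore
$$\Psi_k\exp\sum_{t<k}\Big(\frac c{n_1(t)+n_2(t)}-\frac CN-C\,\mathbf 1\{z(t)<z_0\}\Big)$$
is a supermartingale, taken to be zero once $\Psi_k=0$. Each of the following events has probability at least $1-N^{-3}$.

1. This supermartingale stays below $N^3$, by Ville's inequality.
2. The martingale $\tilde n_1$ stays below $N^4$. Then $F_k(x_1)\ge-4\log N$ while $x_1$ is alive.
3. At most $C\log N$ of the steps considered above have $z<z_0$. Indeed, by (4), each such step kills $x_1$ with probability at least $c$.

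At an admissible time, $\Psi_k\ge cN^{-5/2}e^{F_k(x_1)/2}$. Events 1 and 3 thus give
$$\tfrac12F_k(x_1)+c\sum_{t<k}\frac1{n_1(t)+n_2(t)}\le C\log N.$$
Together with event 2, this proves both claims. ∎

**Proof of Theorem 1.** Choose $r$ from Lemma 1(ii) with $T=N$. For $k\le N$, the function $F_k$ is within $1/N$ of some $f_k\in V_r$ with $\|f_k\|_\infty\le CN$. Apply Lemma 4 with $\epsilon=1/(40C_1\log N)$, so that $s_0\le(\log N)^C$.

Consider a state with integer counts and $S\ge8C_1s_0\log N$ atoms, and restart the clock there. Lemma 4 provides at least $S/(2s_0)$ disjoint paired sets. Run a block of
$$\tau=\lceil4C_1s_0N\log N/S\rceil\le N$$
iterations. With probability at least $1-3N^{-2}$, Lemma 5 holds for all the pairs.

Suppose a paired set $A'$ loses no atom during the block. We claim that every $k\le\tau$ is admissible for all its pairs. If this holds for some $k<\tau$, Lemma 5 and (2) give $\|f_{k+1}\|_{A'}\le2C_1\log N$. By Lemma 4, $F_{k+1}$ then differs by at most $1/20+2/N\le1/10$ within each pair. The claim follows by induction.

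Suppose $J$ paired sets lose no atom, and select one pair from each. The counts total at most $N$, so Cauchy–Schwarz and Lemma 5 give
$$\tau J^2/N\le JC_1\log N.$$
Thus $J\le S/(4s_0)$, and at least $S/(4s_0)$ atoms die. It follows that $1/S$ increases by at least
$$\frac1{4s_0S}\ge\frac{\tau}{BN},\qquad B=32C_1s_0^2\log N.$$

Run such blocks from time 1 until $S<8C_1s_0\log N$. At most $N$ blocks are needed, so all succeed w.h.p. At the start $K'$ of each block we have $K'\le BN/S_{K'}$, and the block has length at most $BN/S_{K'}$. Hence $S_K\le2BN/K$ throughout the blocks. ∎

**Proof of Theorem 2.** *Step 1: the cumulative multiplier stays close to one.* Put $\eta=1/\log N$ and $\delta=(K/N+1/M)^{1/2}$. Let $\tau$ be the first $k$ with $\|F_k\|_\infty>\eta$. For $k\le\tau$ we have $\|F_k\|_\infty\le C$.

Let $\nu_k=e^{-F_k}w_k$. The martingale $\int\phi_\beta\,d\nu_{k\wedge\tau}$ has increments of variance at most $C/N$. Including the sampling error of $w_0$, Doob's inequality gives
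$$\mathbb E\max_{k\le K\wedge\tau}\Big|\int\phi_\beta\,d(\nu_k-\mu)\Big|^2\le C\delta^2.$$
For these $k$, both $F_k$ and $e^{F_k}$ are within $C/N$ of polynomials of degree $C\log^3N$. This follows from Lemma 1(ii) and the exponential series. Expanding in the basis $(\phi_\beta)$, we obtain, w.h.p. and for all $k\le K\wedge\tau$,
$$\Big|\int e^{F_k}d\mu-1\Big|=\Big|\int e^{F_k}d(\mu-\nu_k)\Big|\le(\log N)^C\delta.$$

Next let $\mu'=G_\mu\mu$. The ratio $G_w/G_\mu$ is an average of the numbers $q_\mu(y_i)/q_w(y_i)$, with weights $R_i^\mu/(NG_\mu)$. Jensen's inequality and Lemma 2 give
$$\int\log G_w\,d\mu'\ge D_{\rm KL}(\mu'\|\mu)+\ell(\mu)-\ell(w)\ge-(\log N)^C/N.$$
Summing over iterations and using $\|G_\mu-1\|_\infty\le N^{-1/3}$, we get $\int F_k\,d\mu\ge-(\log N)^CK/N-CN^{-1/3}$. Therefore
$$c\int F_k^2\,d\mu\le\int(e^{F_k}-1-F_k)\,d\mu\le(\log N)^C\delta+CN^{-1/3}.$$
The lower bound on the density and (6) now give $\|F_k\|_\infty\le(\log N)^C(\delta+N^{-1/3})^{1/2}$. This is less than $\eta$ if the exponent in the theorem is large enough. Hence $\tau>K$ w.h.p.

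*Step 2: counting the survivors.* Modify the chain by using plain resampling from the step that would produce $w_\tau$ onwards. This is possible because $F_\tau$ is known at time $\tau-1$. The modified chain agrees with the original up to time $K$ w.h.p., and it always has $\|F_k\|_\infty\le\eta$.

For one atom and $v\in(0,1]$, we have $\mathbb E(1-v)^{n'}=\prod_i(1-vp_i)$ and $\sum_ip_i^2\le C\bar n^2/N$. Use $e^{-s}(1-s^2)\le1-s\le e^{-s}$ on $[0,1]$, and $s^2e^{-s}\le2(1-e^{-s})$ on $[0,\infty)$. These give
$$1-e^{-v\bar n}\le\mathbb E\big[1-(1-v)^{n'}\big]\le(1+C/N)(1-e^{-v\bar n}).\tag{8}$$
Define
$$g_k^\pm=1-\exp\big(-e^{\pm\eta}u_{K-k}\,\tilde n(k)\big),$$
where $g_K^\pm$ is the indicator that the atom survives.

Apply (8) with $s=e^{F_{k+1}(x)}$, $\theta=e^{\pm\eta}u_{K-k-1}$ and $v=1-e^{-\theta/s}$. Then $v\bar n=s(1-e^{-\theta/s})\,\tilde n(k)$. This increases with $s$, and at $s=e^{\pm\eta}$ it equals $e^{\pm\eta}u_{K-k}\tilde n(k)$. So $g_k^-$ is a submartingale and $(1+C/N)^{-k}g_k^+$ is a supermartingale. Since $\tilde n(0)=N/M$, each atom survives with probability $(1+o(1))g$, uniformly, where $g=1-e^{-u_KN/M}$.

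For two distinct atoms, the variables $g_{k+1}^+$ are conditionally negatively correlated, because
$$1-v_1p_{i1}-v_2p_{i2}\le(1-v_1p_{i1})(1-v_2p_{i2}).$$
Both atoms therefore survive with probability at most $(1+C/N)^{2K}(g_0^+)^2=(1+o(1))g^2$. Finally, $Mg\ge c\min(M,N/K)\to\infty$, and Chebyshev's inequality completes the proof. ∎

## Appendix C. Proofs Related to the Long-Run Behaviour

**Proof of Proposition 1.** Let $(x_1,\dots,x_N)$ have empirical distribution $w'$. The ratio of its probabilities under one step from $w$ and one step from $w'$ is
$$\prod_i\frac{w(\{x_i\})}{w'(\{x_i\})}\cdot\frac{q_{w'}(y_i)}{q_w(y_i)}=e^{N[\ell(w')-\ell(w)-D_{\rm KL}(w'\|w)]}.$$
Sum over all such sequences. ∎

The next lemma bounds the time needed to lose a redundant atom.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$. There are constants $T_0,C_2$ with the following property. Let $N^\varepsilon\le b\le N/T_0$, $T=N/b$ and $r\le\log^3N$. Let $\mathcal W$ be a set of states on which $\log G_w$ is within $T^{-2}$ of $V_r$. With probability at least $1-N^{-2}$, by time $e^{C_2b}$ the chain has left $\mathcal W$ or has at most $C_2\dim V_r$ atoms.*

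*Proof.* Put $m=\dim V_r$ and $s=\lceil7m/\varepsilon\rceil$. Consider a state with at least $s$ atoms, and choose $s$ of them, $x_1,\dots,x_s$.

*An approximate integer relation.* We use Siegel's pigeonhole argument. There are at least $N^{3.5m}$ vectors $z\in\{0,\dots,\lfloor\sqrt b\rfloor\}^s$. Their images $(\sum_jz_j\phi_\beta(x_j))_\beta$ lie in at most $N^{3m}$ cubes of side $N^{-2}$. Subtracting two vectors with images in the same cube gives a nonzero integer vector $z$ with
$$|z_j|\le\sqrt b,\qquad\Big|\sum_jz_j\phi_\beta(x_j)\Big|\le N^{-2}\quad\text{for all }\beta.$$
The constant basis function forces $\sum_jz_j=0$.

Discard the indices with $z_j=0$. Put $L=b/\log T$ and $v=Lz/\|z\|_1$. Then $\sum_jv_j=0$ and $\|v\|_1=L$. Also $\min_j|v_j|\ge L/(s\sqrt b)$, which tends to infinity uniformly. Since $CmN^{-2}\le T^{-2}$, every $w\in\mathcal W$ satisfies
$$\Big|\sum_jv_j\log G_w(x_j)\Big|\le2L/T^2.\tag{9}$$

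*A change of measure.* Let $\tau$ be the first time at which the chain is outside $\mathcal W$ or one of these atoms has $n_j\le b$, capped at $N^2$. By (2), there is a set $I$ of $\lceil N/2\rceil$ indices with $\kappa_i\le C$.

Define $\tilde{\mathbb P}$ by replacing $p_{ij}$ with $p_{ij}+v_j/|I|$ for $i\in I$, at all steps before $\tau$. These are valid probabilities when $T_0$ is large, because $p_{ij}\ge cn_j/N$, $|v_j|\le b/\log T_0$ and $\sum_jv_j=0$. Bounding relative entropy by the $\chi^2$ divergence, one step has relative entropy at most $C\mathcal V$, where
$$\mathcal V=\sum_jv_j^2/n_j\ge L^2/N.$$

Under $\tilde{\mathbb P}$, the count $n_j'$ is a sum of independent Bernoulli variables. Its mean $\bar n_j=n_jG_w(x_j)+v_j$ lies in $[2c_0n_j,Cn_j]$ for a constant $c_0\le1/2$. Let $\psi(n)=\log(\max\{n,c_0b\}/N)$. Then
$$\tilde{\mathbb E}\,\psi(n_j')=\log(\bar n_j/N)+O(1/n_j).$$
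Indeed, on $\{n_j'\ge\bar n_j/2\}$ the error of the linear approximation at $\bar n_j$ is at most $C(n_j'-\bar n_j)^2/\bar n_j^2$. On the complement the error is at most $C\log N$, and the probability is at most $e^{-\bar n_j/8}$.

Put $U=\sum_jv_j\psi(n_j)$, so that $|U|\le CL\log T=Cb$. By (9), its expected increment before $\tau$ is at least
$$-\frac{2L}{T^2}+\sum_jv_j\log\Big(1+\frac{v_j}{n_jG_w(x_j)}\Big)-C\sum_j\frac{|v_j|}{n_j}\ \ge\ \Big(c-\frac{2\log T}{T}-\frac C{\min_j|v_j|}\Big)\mathcal V\ \ge\ \frac c2\mathcal V.$$
Optional stopping gives $\tilde{\mathbb E}\sum_{k<\tau}\mathcal V_k\le Cb$. So the stopped paths have relative entropy at most $Cb$, and $\tilde{\mathbb E}\tau\le CbN/L^2\le N$.

The event $E=\{\tau<N^2\}$ thus has $\tilde{\mathbb P}(E)\ge1/2$. The inequality
$$\tilde{\mathbb P}(E)\log(1/\mathbb P(E))\le D_{\rm KL}(\tilde{\mathbb P}\|\mathbb P)+\log2$$
then gives $\mathbb P(E)\ge e^{-Cb}$.

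*Conclusion.* By (4), from any state with at least $s$ atoms, the chain leaves $\mathcal W$ or loses an atom within $N^2$ steps with probability at least $e^{-Cb}$. The expected time to leave $\mathcal W$ or fall below $s$ atoms is therefore at most $1+N^3e^{Cb}$. Markov's inequality finishes the proof. ∎

Apply Lemma 6 with $\varepsilon=1/3$, with $\mathcal W$ the set of all states, and with $r$ from Lemma 1(ii). A union bound over integer $b$ shows that, w.h.p.,
$$S_K\le C\log^{2d}(2+N/\log K)\qquad\text{for all }K\ge e^{\sqrt N}.\tag{10}$$

The next lemma says that no living atom is favoured for long. It holds over the entire infinite trajectory.

**Lemma 7.** *Let $\delta=N^{-1/7}$. There is $\tau_*\le C\delta^{-2}\log^2N$ such that, w.h.p., there are no atom $x$ and time $k\ge1$ for which $x$ is alive and $G_{w_t}(x)\ge1+\delta$ at all times $t\in[k,k+\tau_*]$.*

*Proof.* Let $\tau_0=\lceil100\,\delta^{-2}\log N\rceil$. Consider a time at which a given atom has count $u\ge1$, and relabel it as time 0. Let $B_t$ be the event that the count is at least $u/2$ and $G(x)\ge1+\delta$ at all times $0,\dots,t$. Call the visit *bad* if $B_{\tau_0}$ occurs.

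If $G(x)\ge1+\delta$ and $0<\theta\le\delta/2$, then
$$\mathbb Ee^{-\theta n'}\le e^{-(1+\delta)(1-e^{-\theta})n}\le e^{-(1+\delta/2)\theta n}.$$
Set $\theta_{\tau_0}=1/N$ and $\theta_t=\min\{(1+\delta/2)\theta_{t+1},\,\delta/2\}$. The sequence $\mathbb E[e^{-\theta_tn(t)}\mathbf 1_{B_t}]$ is nonincreasing. It is multiplied by at most $e^{-\delta^2u/8}$ whenever $\theta_{t+1}=\delta/2$, which holds for all but $C\delta^{-1}\log N$ steps. Since $n(\tau_0)\le N$, the visit is bad with conditional probability at most
$$e\cdot e^{-\tau_0\delta^2u/16}\le N^{-5u}.$$

Before total collapse, the expected number of visits of one atom to count $u$ is at most $Ne^{Cu}$. This follows from (4) for $u\le N/2$, and from (5) otherwise. After total collapse, $G=1$ at the surviving atom. The expected number of bad visits, over all atoms, is thus at most $N^2\sum_{u\ge1}e^{Cu}N^{-5u}=o(1)$.

Take $\tau_*=\tau_0\lceil\log_2N+1\rceil$, and suppose an atom is alive and favoured for $\tau_*$ steps. Restart the clock whenever its count falls below half its value at the last restart. This happens at most $\log_2N$ times, so some visit is bad. ∎

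**Proof of Proposition 2.** Let $K_0=\lceil N^{10/11}\rceil$.

*Step 1: times up to $K_0$.* Given $w$, let $w'$ be the next state and $\bar w=G_ww$ its mean. The EM update does not decrease the likelihood (Dempster et al., 1977), so $\ell(\bar w)\ge\ell(w)$. Put $\xi_i=\int R_i^{\bar w}\,dw'-1$, which has mean zero and variance at most $\kappa_i^2/N$. Since $\log(1+\xi_i)\ge\xi_i-\kappa_i\xi_i^2$,
$$\ell(w')-\ell(w)\ge\Big(\int G_{\bar w}\,dw'-1\Big)-\frac1N\sum_i\kappa_i\xi_i^2.$$
The first term is a martingale increment with variance at most $C/N$. The subtracted term has mean at most $C/N$. By Doob's inequality,
$$\mathbb E\max_{k\le k'\le K_0}\big(\ell(w_k)-\ell(w_{k'})\big)\le CN^{-1/22}.$$
So the maximum is at most $N^{-1/25}/2$ w.h.p.

*Step 2: a pathwise inequality.* From $w_t$ there are at most $(N+1)^{S_t}$ possible next states. Proposition 1 and Pinsker's inequality give
$$\mathbb E\Big[e^{N[\ell(w_t)-\ell(w_{t+1})+\frac12\|w_{t+1}-w_t\|_1^2]}\,\Big|\,w_t\Big]\le(N+1)^{S_t}.$$
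Apply Ville's inequality at level $Nk^2$ to the resulting supermartingale started at time $k$, and take a union bound over $k$. W.h.p., for all $1\le k\le k'$,
$$\ell(w_k)-\ell(w_{k'})\le\frac{\log(Nk^2)}N+\sum_{t=k}^{k'-1}\Big(\frac{S_t\log(N+1)}N-\frac12\|w_{t+1}-w_t\|_1^2\Big).\tag{11}$$

*Step 3: the loss between two extinctions.* By Theorem 1, $S_{K_0}\le N^{1/10}$ w.h.p. Let $K_1<K_2<\cdots$ be the later times at which the support shrinks, and end the list with $\infty$. On $[K_{j-1},K_j)$ the support is a fixed set $A$. Let $\ell_A$ be the maximum of $\ell$ over distributions on $A$. With $\delta$ and $\tau_*$ as in Lemma 7, call a time $t$ in this interval *low* if $\ell(w_t)<\ell_A-2\delta$.

At a low time, (3) gives an atom $x\in A$ with $G_{w_t}(x)\ge1+2\delta$. Suppose also that $t+\tau_*<K_j$. By Lemma 7, $G(x)$ falls below $1+\delta$ within $\tau_*$ steps. By (2) and Cauchy–Schwarz,
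$$\sum_{s=t}^{t+\tau_*-1}\|w_{s+1}-w_s\|_1^2\ge c\delta^2/\tau_*\ge N^{-40/70-o(1)}.$$
The positive terms of (11) over the same window total at most $N^{-43/70+o(1)}$. Every such window therefore contributes a negative amount to (11).

Now take $K_{j-1}\le k<k'\le K_j$. Let $k''$ be the last time in $[k,k')$ that is not low, or $k''=k$ if there is none. Then $\ell(w_k)-\ell(w_{k''})\le2\delta$. All times strictly between $k''$ and $k'$ are low. So the steps from $k''$ to $k'$ split into windows of the above kind and at most $\tau_*+1$ other steps. Applying (11) from $k''$ gives
$$\ell(w_k)-\ell(w_{k'})\le3\delta+\frac{2\log k'}N.\tag{12}$$

*Step 4: summation.* The oscillation of $\ell$ is at most $\frac1N\sum_i\log\kappa_i\le C$, so we may assume $\log K\le N$. There are at most $N^{1/10}$ intervals, and the terms $3\delta$ in (12) total at most $3N^{-3/70}$.

The number of indices $j\ge1$ with $K_j>e^b$ is at most $\min\{N^{1/10},S_{\lfloor e^b\rfloor}\}$. By (10),
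$$\sum_{j\ge1}\log\min(K_j,K)\le2N^{3/5}+C\int_0^{\log K}\log^{2d}(2+N/b)\,db\le2N^{3/5}+C\sqrt{N\log K}.$$
Sum (12) over the intervals and add Step 1. Since $3/70>1/25$, the proposition follows. ∎

**Proof of Theorem 3.** Since $\mu$ has a density, sets of sufficiently small volume have $\mu$-measure at most $1/2$. Balls of radius $cS^{-1/d}$ around any $S$ points therefore cover at most half of $\mu$. Hence
$$W_1(w_K,\mu)\ge cS_K^{-1/d}.\tag{13}$$

(a) By (3) and Lemma 1(i), $\ell(\mu)-\ell(w_0)\le CW_1(w_0,\mu)\le CN^{-a}$. Put $\gamma=\min\{a,1/25\}$. For $K\ge3$ with $T_K\ge1$, Proposition 2 gives $\ell(w_k)\ge\ell(\mu)-CT_K^{-\gamma}$ for all $k\le K$. Once $T_K$ exceeds a constant, Lemma 3 yields
$$W_1(w_k,\mu)\le C/\rho(T_K),\qquad\|G_{w_k}-1\|_\infty\le CT_K^{-\gamma/2}\qquad(k\le K).\tag{14}$$
For bounded $T_K$ the first bound is trivial. Combining it with (13) gives the lower bound on $S_K$.

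(b) For each integer $b\in[N^{\varepsilon/2},N/T_0]$, put $T=N/b$ and
$$\mathcal W=\{w:\|G_w-1\|_\infty\le T^{-\gamma/3}\}.$$
Enlarge $T_0$ if necessary. By Lemma 1(iii), Lemma 6 applies with exponent $\varepsilon/2$ and $r=\lceil C\rho(T)\rceil$. By (14), the chain stays in $\mathcal W$ until time $e^{C_2b}$. A union bound shows that, w.h.p. and for all these $b$, at most $C\rho(N/b)^d$ atoms remain at that time.

Given $K\ge e^{N^\varepsilon}$, choose $b=\lfloor\min\{(\log K)/C_2,\,N/T_0\}\rfloor$. This gives $S_K\le C\rho(T_K)^d$, and (13) gives the lower bound on $W_1$.

(c) Part (a) gives $S_K\ge2$ whenever $T_K$ exceeds a constant, that is, for $K\le e^{cN}$. The upper bound follows from (5) and Markov's inequality. ∎
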